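\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\HH{\mathbb H}
\newcommand\G{\mathcal G}

\begin{document}

\title[A depth hierarchy for general activations]{Thin polyhedra and a depth hierarchy for neural networks with general activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every fixed $k$ we exhibit a convex piecewise linear function on $\R^d$, computed by a ReLU network with $k$ hidden layers and fewer than $2d$ neurons, and a polyhedron on which networks with $k-1$ hidden layers need size $2^{\Omega(d)}$ to approximate it noticeably better than the zero function does. The shallower network may use piecewise polynomial gates with arbitrary weights. Alternatively it may use sigmoid, tanh, GELU, softmax attention and similar gates, with exponentially large weights. This gives an exponential separation between any two adjacent depths for each of the standard activation functions. We also disprove a conjecture of Calegari on simplex functions and hyperbolic volume.
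\end{abstract}

\maketitle

\section{Introduction}

In this note we use the geometry of a piecewise linear function to prove that exponential width cannot make up for one missing layer of a neural network, even with a much richer supply of activation functions. The function is explicit, the argument works at every fixed depth, and the lower bound is exponential in the \emph{total size} of the deeper network. The main result is Theorem~\ref{theorem:main}. Corollary~\ref{corollary:smooth} deduces depth hierarchies for sigmoid, tanh, softplus, ELU, SiLU and GELU networks.

Our starting point is a note of Calegari \cite{Calegari}, which builds ReLU networks from triangulations of the graph of a function, and proposes that the geometry of this graph should also yield lower bounds on complexity. It is now known that two hidden layers suffice to compute every piecewise linear function \cite{Brunck_et_al}, so what remains to be understood about depth is how much size it saves.

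Exponential separations between one and two hidden layers were found by Eldan--Shamir \cite{Eldan_Shamir} for general activations, and by Daniely \cite{Daniely} under an exponential bound on the weights. Telgarsky \cite{Telgarsky} separated depth $k$ from depth of order $k^3$, for piecewise polynomial gates. The work closest to ours is that of Safran \cite{Safran_hierarchy}, who proved the first exponential separation between all adjacent depths. There both networks use ReLU, the deeper one has width $O(d^4)$, and the shallower one needs width about $2^d$ to bring the squared error below $1/24$. Safran also separates two hidden layers from three for the exact computation of a well-behaved function on the unit cube.

What is new here is first of all the class of networks. We know of no earlier exponential separation between adjacent depths, beyond one hidden layer against two, for smooth activations or for Telgarsky's gates. The difficulty is that such networks bend along curved hypersurfaces, which can follow the creases of a piecewise linear function much better than hyperplanes can. We get around this by arranging for a level set to consist of exponentially many flat pieces, only an exponentially small fraction of which lie on any one hypersurface of low degree. Even for ReLU this improves on \cite{Safran_hierarchy} at fixed depth: the deeper network has linear size, the shallower one accounts for an exponentially small part of the variance, and the exact separation on a cube holds at all depths.

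The plan of removing one layer at a time, by passing to a region where that layer is simple and the target contains a smaller copy of itself, is not ours. It is the plan behind the depth hierarchy for Boolean circuits \cite{Hastad,Rossman_Servedio_Tan}, and Safran uses it for ReLU networks in \cite{Safran_max}.

The result has limits. The polyhedron on which we measure the error is exponentially thin. Some feature of this kind is to be expected (the measure in \cite{Safran_hierarchy} has exponential radius), since separations at large depth for well-behaved functions and measures would settle open problems about threshold circuits \cite{Vardi_Shamir}. For gates that are not piecewise polynomial we need a bound on the weights; see Remark~\ref{remark:weights}. And we do not decide whether the logarithmic depth in Calegari's construction can be made constant at polynomial cost.

In Section~\ref{section:hyperbolic} we return to the particular lower bound proposed in \cite{Calegari}, namely hyperbolic volume, and show that the conjecture made there is false.

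\section{A separation theorem}

We write $t^+=\max(t,0)$, and apply this to vectors coordinatewise. For a vector $w$, $|w|$ is the sup norm. For a polynomial $q$, $\|q\|$ is the sum of the absolute values of its coefficients. A \emph{sign class} in $\R^r$ is one of the $3^r$ sets obtained by prescribing for each coordinate whether it is positive, negative or zero.

We begin with the networks to which the lower bound applies.

\begin{definition}[Network]
Fix an integer $\alpha\ge 1$. A \emph{network of degree $\alpha$} on $\R^d$ consists of gates arranged in hidden layers. Each gate computes $\gamma(w_1,\dots,w_r)$ for some $r\ge 1$ and some function $\gamma:\R^r\to\R$. Its \emph{arguments} $w_l$ are polynomials of degree at most $\alpha$ in the $d$ inputs and the gates of all earlier layers. The output of the network is one more argument, which may involve all the gates. The \emph{weights} are the coefficients of the arguments, and the \emph{size} is the total number of arguments.
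\end{definition}

An ordinary neural network is the case $\alpha=r=1$, and then the size is the number of neurons. We consider two kinds of gates.

\begin{definition}[Gates]
A network of degree $\alpha$ is \emph{piecewise polynomial} if each of its functions $\gamma$ agrees on each sign class with a polynomial of degree at most $\alpha$. Continuity is not required.

A family $\G$ of functions, in any numbers of variables, is \emph{tame} if there are constants $a,C_0,C_1,\dots$ so that every $\gamma\in\G$ has the following properties:
\begin{enumerate}
\item $|\gamma(w)-\gamma(w')|\le C_0(1+|w|+|w'|)^a\sum_l|w_l-w'_l|$; and
\item the restriction of $\gamma$ to each sign class is smooth, and satisfies
$$|w^\beta\,\partial^\beta\gamma(w)|\le C_j(1+|w|)^a$$
for every multi-index $\beta$ of order $j\ge 0$ in the nonzero coordinates.
\end{enumerate}
\end{definition}

\begin{example}
Piecewise polynomial gates include ReLU and its powers, threshold gates and products. They also include max pooling and hard attention, where we list the differences of the quantities being compared among the arguments.

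The functions ReLU, sigmoid, tanh, softplus, ELU, SiLU and GELU are tame, since away from $0$ their first derivatives are bounded and their higher derivatives decay exponentially. A product of two tame functions is tame, which covers gated units and the normalization $w_1/\sqrt{1+|w_2|}$.

The softmax weights $\gamma(w)=1/(1+\sum_l e^{w_l})$ also form a tame family. Indeed, put $p_l=e^{w_l}\gamma$. Then $\partial^\beta\gamma$ is a signed sum of boundedly many products of $\gamma$ with powers of the $p_l$, and every index $l$ with $\beta_l>0$ occurs in each product. Such a product is at most $e^{-|w_l|}$ for each of these $l$, because $\gamma\le e^{-w_l}$ and $p_l\le e^{w_l}$. Thus a layer of softmax attention is a single layer of tame gates with $\alpha=2$.
\end{example}

Next we describe the hard function. It is a composition of $k$ maps, each computed by one ReLU layer, and each with a zero set that is folded into exponentially many flat pieces. To sample an input we pick a point on the zero set of the first map, step off it very slightly so as to land on the zero set of the second, step off that still more slightly, and so on.

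\begin{construction}
For $n\ge 1$ pick a prime $p$ with $4n<p<8n$. Let $A$ be the $n\times 4n$ matrix whose $(i,j)$ entry is the residue of $j^{i-1}$ in $\{0,\dots,p-1\}$. Any $n$ of its columns $A_j$ are linearly independent, since modulo $p$ they form a Vandermonde matrix. Define
$$G_n:\R^n\times\R^{4n}\to\R^n,\qquad G_n(u,x)=u+Ax^+.$$
A \emph{random zero of $G_n$} is the point $(-Ax^+,x)$ for $x$ uniform in $[-1,1]^{4n}$.

Given $k,m\ge 1$, put $d_i=5^im$ and $d=d_k$. Let $H:\R^d\to\R$ be the first coordinate of
$$G_{d_0}\circ G_{d_1}\circ\cdots\circ G_{d_{k-1}}.$$

Regard $\R^{d_{i-1}}$ as the subspace of $u$ coordinates in $\R^{d_i}$. Choose independently $z_0$ uniform in $[-1,1]^m$ and, for $1\le i\le k$, a random zero $z_i\in\R^{d_i}$ of $G_{d_{i-1}}$. For $0<\eta\le 1/2$ put
$$X=z_k+\eta z_{k-1}+\cdots+\eta^kz_0,$$
and let $\Omega_\eta\subset\R^d$ be the set of possible values of $X$.
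\end{construction}

The function $H$ is convex, monotone and positively homogeneous. It is computed by an ordinary ReLU network with $k$ hidden layers, fewer than $2d$ neurons, and integer weights of absolute value less than $2d$.

The point $X$ is the image of a uniform point of $[-1,1]^d$ under a triangular piecewise linear homeomorphism with constant Jacobian. So $\Omega_\eta$ is a polyhedron, and $X$ is uniformly distributed on it. Since $G_{d_{i-1}}(z_i+u)=u$ for all $u\in\R^{d_{i-1}}$, homogeneity gives
\begin{equation}\label{equation:value}
H(X)=\eta^k\cdot(\text{first coordinate of } z_0).
\end{equation}

For $S\subset\{1,\dots,4n\}$, let $x_S$ be obtained from $x$ by setting the coordinates outside $S$ to zero. The flat pieces of the zero set of $G_n$ span the subspaces
$$L_S=\{(-Ax_S,x) : x\in\R^{4n}\}.$$
The following lemma is the geometric heart of the proof. It is in the spirit of Odlyzko's bound on the number of sign vectors in a subspace \cite{Odlyzko}.

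\begin{lemma}[Few flats lie on a hypersurface]\label{lemma:flats}
Let $q$ be a nonzero polynomial on $\R^{5n}$ of degree at most $D$. The fraction of sets $S$ for which $q$ vanishes on $L_S$ is at most $2^{D-n}$.
\end{lemma}
\begin{proof}
Choose $S$ uniformly at random, deciding at step $j$ whether $j\in S$. Put $v_j=(-A_j,e_j)$ if $j\in S$ and $v_j=(0,e_j)$ if not, so that the $v_j$ are a basis of $L_S$. Let $q_0=q$, and let $q_j$ be the last nonzero term of the sequence
$$q_{j-1},\quad \partial_{v_j}q_{j-1},\quad \partial_{v_j}^2q_{j-1},\quad\dots$$
Then $q_j$ is invariant under translation along $v_j$. It is also invariant in every direction in which $q_{j-1}$ is, because derivatives commute.

Call step $j$ \emph{idle} if $q_{j-1}$ is invariant along both possible values of $v_j$, and \emph{active} otherwise. This is determined by the earlier steps. At an active step the degree drops with conditional probability at least $1/2$. If $b$ is the number of active steps and $c$ the number of steps at which the degree drops, it follows by conditioning on one step at a time that $(4/3)^b2^{-c}$ has expectation at most $1$.

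Suppose $q$ vanishes on $L_S$. We only ever differentiate along $L_S$, so $q_{4n}$ vanishes on $L_S$ too. It is invariant along $L_S$, and along $(A_j,0)$ for every idle $j$. If there were $n$ idle steps these directions would span $\R^{5n}$, and $q_{4n}$ would be zero, which it is not. So $b\ge 3n$. Since $c\le D$ and $(4/3)^3>2$, we get $(4/3)^b2^{-c}\ge 2^{n-D}$. Now apply Markov's inequality.
\end{proof}

Because the flats are defined over $\Z$, a hypersurface cannot even come very close to many of them.

\begin{lemma}\label{lemma:close}
For every $D\ge 1$ there is a constant $C$ with the following property. Let $n\ge 2$, let $q$ be a polynomial on $\R^{5n}$ of degree at most $D$, and let $z$ be a random zero of $G_n$. Then
$$|q(z)|\ge 2^{-n^C}\|q\|$$
with probability at least $1-2^{D+1-n}$.
\end{lemma}
\begin{proof}
We may assume $\|q\|=1$. Write $z=(-Ax^+,x)$ and $S=\{j:x_j>0\}$. Then $S$ is uniformly distributed, and $q(z)=q_S(x)$, where $q_S$ is the polynomial $x\mapsto q(-Ax_S,x)$.

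The polynomials of degree at most $D$ on $\R^{5n}$ form a space of dimension $M\le(5n+1)^D$. In the monomial bases, the linear map $q\mapsto q_S$ has integer entries bounded by $E=(32n^2)^D$. Call $S$ \emph{bad} if $\|q_S\|<(ME)^{-M}$. We claim that the fraction of bad sets is at most $2^{D-n}$.

If not, then by Lemma~\ref{lemma:flats} the linear map $g\mapsto(g_S)_{S\text{ bad}}$ is injective on this space, so its matrix has an invertible $M\times M$ submatrix. The determinant is a nonzero integer, so the entries of the inverse are at most $(M-1)!\,E^{M-1}$ in absolute value. Applying the inverse to the corresponding coefficients of the $q_S$ gives
$$\|q\|<M^2\,(M-1)!\,E^{M-1}(ME)^{-M}\le 1,$$
a contradiction. This proves the claim.

Now condition on a set $S$ that is not bad. The $x_j$ are independent, each is uniform on $[0,1]$ or $[-1,0]$, and $q_S$ has a coefficient of absolute value at least $(ME)^{-M}/M$. Put $\rho=2^{-n}/(8nD)$.

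Suppose $g$ is a nonzero polynomial in one variable of degree at most $D$, and $t\in[-1,1]$ is at distance at least $\rho$ from each of its complex roots $\zeta$. Then $1+|\zeta|\le 2+|t-\zeta|\le 3|t-\zeta|/\rho$, and by factoring $g$ we get
$$|g(t)|\ge(\rho/3)^D\|g\|.$$

Substitute the $x_j$ into $q_S$ one at a time. At step $j$, view the current polynomial as a polynomial in the later variables with coefficients in $\R[x_j]$. Apply the last inequality to the element of $\R[x_j]$ that contains the largest scalar coefficient. Except with probability $2\rho D$, the largest coefficient after the substitution is at least $(\rho/3)^D$ times the largest one before. So except with probability $8n\rho D=2^{-n}$,
$$|q_S(x)|\ge(\rho/3)^{4nD}(ME)^{-M}/M,$$
and this is at least $2^{-n^C}$ for a suitable $C=C(D)$.
\end{proof}

Put $R=4d^2$ and $Q_i=[-R,R]^{d_i}$. We always have $|z_i|\le 2d^2$, so $z_i+\eta Q_{i-1}\subset Q_i$. In particular $\Omega_\eta\subset Q_k$.

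\begin{lemma}[Zooming in]\label{lemma:zoom}
For every $D\ge 1$ there is a constant $C$ so that the following holds when $m\ge 2$ and $\eta\le 2^{-d^C}$. Let $1\le i\le k$, and let $q$ be a polynomial on $\R^{d_i}$ of degree at most $D$. Then with probability at least $1-2^{D+1-m}$ over the choice of $z_i$,
$$|q(z_i+\eta y)-q(z_i)|\le\sqrt\eta\,|q(z_i)|\quad\text{for all }y\in Q_{i-1}.$$
\end{lemma}
\begin{proof}
Estimating each monomial separately, the left hand side is at most $\eta DR^D\|q\|$. Now apply Lemma~\ref{lemma:close} with $n=d_{i-1}$, which lies between $m$ and $d$, and enlarge $C$.
\end{proof}

The estimate is unchanged if $q$ is multiplied by a scalar, and this is why large weights will do no harm.

\begin{theorem}\label{theorem:main}
Fix $k,\alpha,K\ge 1$ and a tame family $\G$. There are constants $C$ and $m_0$ so that the following holds for all $m\ge m_0$ and all $0<\eta\le 2^{-d^C}$, where $d=5^km$. Let $\Phi$ be a network of degree $\alpha$ on $\R^d$ with $k-1$ hidden layers and size at most $2^{m/2}$. Suppose that either
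\begin{enumerate}
\item[(a)] $\Phi$ is piecewise polynomial, with arbitrary real weights; or
\item[(b)] the gates of $\Phi$ are in $\G$, and its weights are at most $\eta^{-K}$ in absolute value.
\end{enumerate}
Then
$$\int_{\Omega_\eta}(\Phi-H)^2\ \ge\ \bigl(1-2^{-m/4}\bigr)\int_{\Omega_\eta}H^2.$$
\end{theorem}
\begin{proof}
Let $s$ be the size of $\Phi$. Constants depend only on $k,\alpha,K$ and $\G$. By taking $m_0$ large we may assume that $\eta$ is smaller than any given positive constant, that $R$ and $d+s+1$ are at most $1/\eta$, and that $2s\sqrt\eta\le\eta^{1/4}$.

We reveal $z_k,z_{k-1},\dots,z_1$ in this order. Define affine maps $\iota_i:Q_i\to Q_k$ by
$$\iota_k(y)=y,\qquad \iota_{i-1}(y)=\iota_i(z_i+\eta y).$$
Then $\iota_i$ depends only on $z_k,\dots,z_{i+1}$, and $X=\iota_0(z_0)$. Each of the first $k-1$ steps will turn one more layer of $\Phi$ into polynomials, and the last will make the output nearly constant.

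\medskip
\emph{Choice of constants.} In case (a), put $J=\alpha$, $\Lambda=1$ and $\delta=0$.

In case (b), each argument has at most $\eta^{-\alpha}$ monomials, with coefficients at most $\eta^{-K}$, and tame functions grow polynomially. By induction on the layers, all arguments and gates are bounded on $Q_k$ by a constant power of $1/\eta$. Hence there is a constant integer $\kappa\ge 1$ so that $\Lambda=\eta^{-\kappa}$ has the following two properties at every point of $Q_k$:
\begin{itemize}
\item if each variable of an argument, or each argument of a gate, is changed by at most $\epsilon\le 1$, then the value changes by at most $\Lambda\epsilon$;
\item the vector $w$ of arguments of any gate satisfies $(3+2|w|)^a\le\Lambda$.
\end{itemize}
Put $J=4(2k\kappa+k+2)$ and $\delta=C_J\Lambda\eta^{J/4}$.

In both cases define $\epsilon_0=0$ and $\epsilon_{j+1}=\Lambda^2\epsilon_j+\delta$. Then
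\begin{equation}\label{equation:error}
\Lambda\epsilon_j\le\eta^{k+1}\quad\text{for }j\le k.
\end{equation}
Indeed, the left hand side is zero in case (a), and in case (b) it is at most $k\Lambda^{2k-1}\delta=kC_J\eta^{k+2}$. Finally let $D=(\alpha J)^k$, and let $C\ge 1$ be given by Lemma~\ref{lemma:zoom}.

\medskip
\emph{Removing a layer.} For $0\le j\le k-1$ consider the following statement.
\begin{quote}
$(\ast_j)$ After composition with $\iota_{k-j}$, every input and every gate in the first $j$ layers is within $\epsilon_j$ on $Q_{k-j}$ of a polynomial of degree at most $(\alpha J)^j$.
\end{quote}
The statement $(\ast_0)$ is trivial. Suppose that $(\ast_j)$ holds, and put $i=k-j$. Consider the arguments of layer $j+1$, or the output if $j=k-1$. Substituting the approximating polynomials for their variables shows that each of them is within $\Lambda\epsilon_j$ on $Q_i$ of a polynomial of degree at most $\alpha(\alpha J)^j\le D$.

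These polynomials are determined before $z_i$ is revealed. Say that this step \emph{succeeds} if they all satisfy the conclusion of Lemma~\ref{lemma:zoom}. We claim that if $j<k-1$ and the step succeeds, then $(\ast_{j+1})$ holds.

The approximations to the inputs and the earlier gates restrict to $z_i+\eta Q_{i-1}$. So consider a gate $\gamma$ in layer $j+1$, and let $q_1,\dots,q_r$ be the polynomials approximating its arguments. The gate is within $\Lambda^2\epsilon_j$ of $\gamma(q_1,\dots,q_r)$. Write
$$q_l(z_i+\eta y)=c_l+h_l(y),\qquad c_l=q_l(z_i),$$
so that $|h_l|\le\sqrt\eta\,|c_l|$ on $Q_{i-1}$. In particular the segment from $c$ to $c+h(y)$ stays in the sign class of $c$.

In case (a) it follows at once that $\gamma(c+h(y))$ is a polynomial in $y$ of the required degree.

In case (b) we replace $\gamma$ by the Taylor polynomial of degree $J-1$ at $c$ of its restriction to this sign class. Any point $w$ of the segment satisfies $|h_l|\le 2\sqrt\eta\,|w_l|$ and $(1+|w|)^a\le\Lambda$. So the remainder is at most
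$$\max_w\sum_{l_1,\dots,l_J}\bigl|h_{l_1}\cdots h_{l_J}\,\partial_{l_1}\cdots\partial_{l_J}\gamma(w)\bigr|\le(2s\sqrt\eta)^JC_J\Lambda\le\delta,$$
where the indices run over the nonzero coordinates of $c$. This proves the claim.

Each argument of $\Phi$ is considered at only one step. Therefore all $k$ steps succeed with probability at least $1-s\,2^{D+1-m}$.

\medskip
\emph{The output.} Fix $z_k,\dots,z_1$ for which all the steps succeed. By the last step and \eqref{equation:error}, there is a real number $c$ so that
$$|\Phi(X)-c|\le\sqrt\eta\,|c|+\eta^{k+1}$$
for every $z_0$. Let $\|\cdot\|_2$ denote the $L^2$ norm with respect to the distribution of $z_0$. By \eqref{equation:value}, $H(X)$ has mean zero and norm $\nu=\eta^k/\sqrt3$. Thus $\|c-H(X)\|_2=\sqrt{c^2+\nu^2}$, and
$$\|\Phi(X)-H(X)\|_2\ge(1-\sqrt\eta)\sqrt{c^2+\nu^2}-\eta^{k+1}\ge(1-2\sqrt\eta)\,\nu.$$
Now square, and average over $z_k,\dots,z_1$. The mean of $(\Phi-H)^2$ over $\Omega_\eta$ is at least
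$$\bigl(1-4\sqrt\eta-2^{D+1-m/2}\bigr)\nu^2,$$
while the mean of $H^2$ is $\nu^2$. For large $m$ this proves the theorem.
\end{proof}

\begin{corollary}\label{corollary:exact}
Fix $k$ and $\alpha$. For large $m$, any piecewise polynomial network of degree $\alpha$ with $k-1$ hidden layers that agrees with $H$ on a neighborhood of the origin has size greater than $2^{m/2}$.
\end{corollary}
\begin{proof}
Since $H$ is homogeneous, for small $t>0$ the network $x\mapsto\Phi(tx)/t$ agrees with $H$ on $Q_k$. Apply Theorem~\ref{theorem:main}.
\end{proof}

\begin{remark}
For $k\ge 2$ this is sharp up to the constant in the exponent. The function $H$ is the maximum of at most $2^d$ linear functions, so it is computed by a single max pooling gate with $2^{O(d)}$ arguments.
\end{remark}

To get a hierarchy for one fixed activation function we must use it in the deeper network too. It matters here that $K$ in Theorem~\ref{theorem:main} is arbitrary, since this lets us allow the shallower network far larger weights than the deeper one needs. By a \emph{$\sigma$-network} we mean an ordinary neural network with activation $\sigma$.

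\begin{corollary}\label{corollary:smooth}
Let $\sigma$ be one of sigmoid, tanh, softplus, ELU, SiLU and GELU, and fix $k,K\ge 1$. For all large $m$ there are $\eta$ and $W\ge 1/\eta\ge 2^d$, with $\log W$ polynomial in $d=5^km$, so that
\begin{enumerate}
\item some $\sigma$-network $\Psi$ with $k$ hidden layers, size polynomial in $d$ and weights at most $W$ satisfies
$$\int_{\Omega_\eta}(\Psi-H)^2\le 2^{-d}\int_{\Omega_\eta}H^2;$$
\item every $\sigma$-network $\Phi$ with $k-1$ hidden layers, size at most $2^{m/2}$ and weights at most $W^K$ satisfies
$$\int_{\Omega_\eta}(\Phi-H)^2\ge\bigl(1-2^{-m/4}\bigr)\int_{\Omega_\eta}H^2.$$
\end{enumerate}
For the last four activations, $\Psi$ has fewer than $2d$ neurons.
\end{corollary}
\begin{proof}
We claim that for small $\eta$, the function $t^+$ is within $\eta^{k+2}$ on $[-1/\eta,1/\eta]$ of a $\sigma$-network with one hidden layer, $O(\log^2(1/\eta))$ neurons and weights $\eta^{-O(1)}$. Here the exponent depends only on $k$.

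For the last four activations $\sigma(t)-t^+$ is bounded, so the single neuron $\eta^{k+3}\sigma(t/\eta^{k+3})$ will do. Sigmoid differs from tanh by affine changes of variable, so it remains to treat tanh. We use a standard quadrature argument (see \cite{Trefethen_Weideman}). Put
$$\varphi(t)=2\tanh 1-\tanh(1+t)-\tanh(1-t)=2\tanh 1-\frac{2\sinh 2}{\cosh 2+\cosh 2t}.$$
This function is even, and positive for real $t\ne0$. On the sector $|\arg t|\le\pi/4$ it is holomorphic and $O(\min(1,|t|^2))$. So $\psi(v)=e^{-v}\varphi(e^v)$ is holomorphic and decays exponentially on the strip $|\mathrm{Im}\,v|\le\pi/4$, and its Fourier transform is $O(e^{-\pi|\xi|/4})$. By Poisson summation, for $B\ge 1$ and uniformly in $v\in\R$,
$$\frac1B\sum_{j\in\Z}\psi(v+j/B)=I+O(e^{-B}),\qquad I=\int_\R\psi>0.$$
Put $v=\log|t|$, multiply by $|t|$, and discard the terms with $|j|>B^2$. We get
$$\frac1B\sum_{|j|\le B^2}e^{-j/B}\varphi(e^{j/B}t)=I|t|+O\bigl((1+t^2)e^{-B}\bigr).$$
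Also $e^B\tanh(e^{-B}t)=t+O(|t|^3e^{-2B})$. Since $t^+=(t+|t|)/2$, the choice $B=(k+6)\log(1/\eta)$ proves the claim.

Now let $\eta\le 2^{-d}$, and obtain $\Psi$ by substituting this approximation for every neuron in the ReLU network for $H$. In that network all values on $Q_k$ are $d^{O(k)}$, and an error at any neuron is amplified by a factor of at most $d^{O(k)}$. So for large $m$ we have $|\Psi-H|\le\eta^{k+1}$ on $Q_k$, which gives the inequality in (1). The weights of $\Psi$ are at most $W=\eta^{-K_0}$, where $K_0\ge 1$ depends only on $k$. Apply Theorem~\ref{theorem:main} with $KK_0$ in place of $K$, and take $\eta=2^{-d^C}$.
\end{proof}

\begin{remark}\label{remark:weights}
For $k\ge 3$, case (b) of Theorem~\ref{theorem:main} is false without some bound on the weights, by an idea of Maiorov and Pinkus \cite{Maiorov_Pinkus}. Add to ReLU a sequence of disjoint smooth bumps, the $n$th of which contains a translate of the $n$th rational polynomial on $[-1,1]$, multiplied by a small constant. If these constants decrease fast enough the result is tame. With unrestricted weights, a bounded number of such neurons approximate any continuous function on an interval. By Kolmogorov's superposition theorem, two hidden layers with $O(d^2)$ neurons then approximate any continuous function on a cube.
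\end{remark}

\section{Hyperbolic geometry}\label{section:hyperbolic}

We recall some notions from \cite{Calegari} in the case $d=2$. A tetrahedron $\Delta\subset\R^3$ with no vertical face determines a \emph{simplex function} $\tau(\Delta)$ on $\R^2$, which records the lengths of its vertical chords. Let $f$ be piecewise linear with support a polygon $P$. An identity $f=\sum\pm\tau(\Delta_i)$ is a \emph{simplicial representation} if the $\Delta_i$ form a degree $1$ triangulation of the region bounded by $P$ and the graph of $f$.

Let $V(f)$ be the supremum of the algebraic volumes enclosed by immersions of this boundary surface in $\HH^3$ that are totally geodesic on each facet. Let $v_3=1.01\ldots$ be the volume of the regular ideal tetrahedron. Calegari proves that every simplicial representation of $f$ has at least $V(f)/v_3$ terms. He conjectures that every identity $f=\sum\pm\tau(\Delta_i)$ arises from a simplicial representation, which would make hyperbolic volume a lower bound for all of them. Both the conjecture and this consequence fail.

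\begin{theorem}
For every $N\ge 1$ there is a piecewise linear function $f:\R^2\to\R$, supported on a square and concave there, which is a signed sum of at most $10N+6$ simplex functions and satisfies $V(f)/v_3\ge N^2-1$.
\end{theorem}
\begin{proof}
Let $o$ be the center of the square $[0,N]^2$, and let $P$ be the parallel square of side $10N$ with the same center. Let $h(p)=50N^2-\mathrm{dist}(p,o)^2$, which vanishes at the corners of $P$. Let $\Pi$ be the convex hull of the points $(p,h(p))$, where $p$ runs over these four corners and the grid $\{0,\dots,N\}^2$. The base of $\Pi$ is $P$, and its top is the graph of a concave function $f$ vanishing on $\partial P$. We extend $f$ by zero.

The facets of the graph project to the Delaunay cells of our points. Among them are the $N^2$ unit squares of the grid. The others subdivide an annulus with $4N+4$ vertices, all on its boundary, so there are at most $4N+4$ edges in the interior of this annulus.

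We first estimate the volume. The region below the graph of $h$ is a projective model of $\HH^3$, in which $\Pi$ is an ideal polyhedron. The set of points vertically below a facet is an ideal pyramid. The pyramids below the top facets tile the union of $\Pi$ and the pyramid below $P$. A pyramid that projects to a square is half of a regular ideal octahedron, and has volume $1.83\ldots>v_3$. So $\Pi$ has volume at least $(N^2-1)v_3$. Shrinking $\Pi$ slightly towards an interior point gives compact polyhedra with nearly this volume, and therefore $V(f)\ge(N^2-1)v_3$.

We now decompose $f$, in the way that one decomposes a self-stress of a planar framework into self-stresses of complete graphs on four vertices \cite{deGuzman_Orden}. By the \emph{weight} of a crease of a piecewise linear function we mean the jump of the normal derivative across it. Weights add when functions are added.

On $[0,N]^2$ the function $f$ has the form $g(x)+g(y)$. So each of the $2(N-1)$ interior lines of the grid has constant weight along its whole length. Hence the creases of $f$ consist of at most
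$$2(N-1)+4N+(4N+4)+4=10N+6$$
segments of constant weight, which may cross one another. The creases of a simplex function are the projections of the six edges of its tetrahedron, and each has constant nonzero weight. Stretching the tetrahedron vertically multiplies these weights by any positive number we like.

Choose two generic points $p,q\in\R^2$. For each of our segments $uv$, take a tetrahedron whose vertices project to $u,v,p,q$. Choose its height and a sign so that its signed simplex function has the same weight along $uv$ as $f$ does. Subtract all these functions from $f$.

The difference has creases only along the segment $pq$ and the segments $vp$ and $vq$, where $v$ runs over the endpoints of the original segments. Each of these creases has constant weight. The jumps of the gradient around a point $v$ sum to zero. They are perpendicular to $vp$ and $vq$ respectively, so both vanish. The same reasoning at $p$ then shows that $pq$ has weight zero. Thus the difference is affine, and since it has compact support it is zero.
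\end{proof}

So no multiple of hyperbolic volume bounds the number of simplex functions from below. The methods of this note also leave open the basic question about the networks of \cite{Calegari}. A simplex function is essentially a maximum of linear functions. Its creases lie on polynomially many hyperplanes, so nothing like Lemma~\ref{lemma:flats} applies to it. The known networks with two hidden layers that compute it have at least exponential size \cite{Brunck_et_al,Zimmermann}, and we expect that polynomial size is impossible.

\begin{conjecture}
ReLU networks with two hidden layers and arbitrary real weights need size superpolynomial in $d$ to compute a simplex function on $\R^d$.
\end{conjecture}

\end{document}
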